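\documentclass[onecolumn,pre]{revtex4}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\e}{\mathrm{e}}
\newcommand{\eref}[1]{(\ref{#1})}
\newcommand{\half}{\tfrac12}
\newcommand{\etal}{\textit{et al.}}
\newcommand{\defn}{\textit}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\dmax}{d_{\max}}

\begin{document}
\title{The structure of networks with given degrees and a given number of triangles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Strauss's model of a clustered network fails because its triangles condense.
Many proposed repairs add star terms, fix the degrees, or make the
Hamiltonian nonlinear.  We treat these together by studying an arbitrary
ensemble in which the probability of a graph depends only on its degree
sequence and its number of triangles.  If the degrees are uniformly
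integrable, which allows any power law with exponent above two, we prove that
with high probability all but a vanishing fraction of the vertices lie either
in no triangle or in a component that is a complete graph.  With no
assumption on the degrees, we prove that all triangles, apart from a number
small compared with the sum of the squared degrees, typically lie in nearly
isolated near-cliques or in one core, which holds a vanishing fraction of the
vertices unless the graph is dense.  When the cube of the largest degree is
small compared with that sum, we also find the leading-order free energy of
Strauss's model with fixed degrees.
\end{abstract}
\maketitle

\section{Introduction}
Many real networks are sparse, well connected, and rich in
triangles~\cite{WS98}.  The simplest exponential random graph that might
combine these features is Strauss's model~\cite{Strauss86}, which has one
field for edges and one for triangles.  Park and Newman~\cite{PN05} solved it
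by mean-field theory and found that it jumps from an unclustered state to a
nearly complete graph.  Rigorous treatments are given in
Refs.~\cite{Jonasson99,CD13,RY13}.  Park and Newman concluded that the
Hamiltonian needs further terms, and left open what these should be.

The obvious candidates are terms that control the degrees, since a graph with
small degrees cannot become complete.  One can add star counts, which gives
the Markov graphs of Frank and Strauss~\cite{FS86}.  One can weight the
degrees or fix them outright~\cite{BJK04,FFPG10,LC21}.  One can also suppress
the jump by making the Hamiltonian nonlinear in the
observables~\cite{HCT15,FH17}.  Simulations suggest that fixing the degrees
only moves the difficulty.  Foster~\etal~\cite{FFPG10} saw a sequence of
jumps in the number of triangles.  Aguirre L\'opez and Coolen~\cite{LC21}
argued, without proof, that the graph sheds cliques in descending order of
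degree, and they predicted the first transition point for bounded degrees.

Rigorous results cover particular cases.  A sparse Bernoulli graph
conditioned to have many triangles puts them in one near-clique~\cite{CHH21}.
Cook and Dembo~\cite{CD22} describe a class of nonlinear models with
diverging mean degree, and Liu~\etal~\cite{LLL26} analyze the model with a
two-star term, finding a Poisson number of triangles at finite mean degree
for bounded couplings.  The closest work to ours is that of van der Hoorn,
Lippner, and Mossel~\cite{HLM19}.  They show that a random $d$-regular graph
with at least a fixed fraction of the maximum number of triangles keeps
almost all of them in cliques or near-cliques, with errors that vanish when
$\ln d=o(\ln n)$.  Regular graphs, however, lack the mechanism most likely to
rescue the model.  In a heterogeneous network a vertex can close all of its
triangles cheaply by attaching to a clique of vertices of higher degree, and
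a hierarchy of such attachments would be both clustered and connected.

In this paper we show that no choice of Hamiltonian based on the degrees and
the triangle count makes such a hierarchy typical.  For uniformly integrable
degrees, including scale-free ones with infinite variance, only $o(n)$
vertices of a giant component can lie in triangles.  For completely arbitrary
degrees, a nonvanishing global clustering coefficient can come only from a
core or from nearly isolated near-cliques.  Under a condition on the largest
degree we also locate the transitions of the model with fixed degrees.

\section{Degree--triangle models}
We consider simple graphs on $n$ labeled vertices.  Vertex~$v$ has
degree~$d_v$ and lies in $t_v$ triangles, out of a possible
$w_v=\binom{d_v}{2}$.  Edge~$e$ lies in $c_e$ triangles.  The graph has $m$
edges and $t$ triangles, and we put
\begin{equation}
W=\sum_v d_v^2 .
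\end{equation}
The local clustering coefficient of $v$ is $t_v/w_v$, and the global one is
$6t/(W-2m)$.  We write $\Gamma(v)$ for the set consisting of $v$ and its
neighbors, $\sd$ for symmetric difference, and $x_+=\max(x,0)$.

A \defn{degree--triangle model} is a distribution $P(G)\propto\e^{-H(G)}$
with
\begin{equation}
H(G)=f_n(d_1,\ldots,d_n,t),
\label{hamil}
\end{equation}
where $f_n$ is any function, possibly taking the value~$+\infty$.  Strauss's
model is $H=\theta m-\alpha t$.  The homogeneous Markov graphs, in which two
edges interact only if they share a vertex, are the models~\cite{FS86}
\begin{equation}
H(G)=\sum_{k=1}^{n-1}\theta_k\sum_v\binom{d_v}{k}-\alpha t .
\end{equation}
Equation~\eref{hamil} also covers separate fields for every vertex, hard
constraints, and nonlinear functions of all these observables, with arbitrary
dependence on~$n$.

Let $\cG(d,t)$ be the set of graphs with degree sequence $d$ and exactly $t$
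triangles.  Conditioned on $d$ and~$t$, every model~\eref{hamil} is uniform
on $\cG(d,t)$.  Conversely, each of these uniform distributions is itself of
the form~\eref{hamil}.  Our task is therefore to describe a typical member of
$\cG(d,t)$, with estimates that hold for every $t$ for which the set is
nonempty.

\section{Analysis}
\subsection{The solution}
We begin with networks of finite mean degree.  Let $\mu(K)$ be a finite
function that decreases to zero as $K\to\infty$, and suppose that
\begin{equation}
\sum_{v:\,d_v>K}d_v\le\mu(K)\,n\qquad\mbox{for all $K\ge0$.}
\label{ui}
\end{equation}
This is uniform integrability.  It says that a vanishing fraction of the
vertices holds only $o(n)$ ends of edges.

\begin{theorem}
\label{local}
Given $\mu$ and $\epsilon>0$, there are $c>0$ and $n_0$ with the following
property.  If $n\ge n_0$, $d$ satisfies~\eref{ui}, and $G$ is uniform on a
nonempty set $\cG(d,t)$, then with probability at least $1-n^{-cn}$:

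(a) fewer than $\epsilon n$ vertices lie in a triangle without lying in a
component that is a complete graph;

(b) there is a threshold $k$, which may depend on~$G$, such that, with fewer
than $\epsilon n$ exceptions, $t_v=0$ when $d_v<k$ and $t_v=w_v$ when
$d_v>k$.
\end{theorem}

It follows that (a) and~(b) hold with probability tending to~1 in every
sequence of degree--triangle models for which the degree of a random vertex
is uniformly integrable.  Indeed, given $\eta>0$, choose levels $K_i$ at
which the mean of the left side of~\eref{ui} is at most $\eta4^{-i}n$.  With
probability at least $1-\eta$ that side is at most $2^{-i}n$ at every
level~$K_i$, $i\ge1$, and this supplies a function~$\mu$.

The second result needs no hypothesis on the degrees.  Call a vertex set $Q$
an \defn{$\epsilon$-island} if $|\Gamma(v)\sd Q|\le\epsilon|Q|$ for every
$v\in Q$.  An island is nearly complete and nearly isolated.  If it has fewer
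than $1/\epsilon$ vertices it is exactly a complete component.

\begin{theorem}
\label{global}
For every $0<\epsilon<1$ there is a constant $K$ such that every degree
sequence $d$ has a set of at most $KW^{1/3}$ vertices, the \emph{core}, with
the following property.  If $G$ is uniform on a nonempty set $\cG(d,t)$, then
with probability at least $1-\exp(-W^{2/3})$ there are disjoint
$\epsilon$-islands such that all but at most $\epsilon W$ triangles lie
inside the core or inside an island.
\end{theorem}

Since $W\le2mn$, the core has $o(n)$ vertices whenever $m=o(n^2)$.  The proof
shows that it can be taken empty, for large~$n$, when $\dmax^3=o(W)$.  In
that case we can also calculate the partition function
$Z=\sum_G\e^{\alpha t(G)}$, summed over graphs with degrees~$d$.  Ignoring
isolated vertices, define
\begin{equation}
\Omega(d)=\frac{(2m-1)!!}{\prod_v d_v!},\qquad
L_v=\ln\frac{2m}{d_v^2},\qquad
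\lambda_v=\frac{L_v}{d_v+1}.
\label{defs}
\end{equation}

\begin{theorem}
\label{free}
If $\dmax^3=o(W)$, then uniformly in $\alpha\ge0$,
\begin{equation}
\ln Z=\ln\Omega(d)+\sum_v w_v\Bigl(\frac{\alpha}{3}-\lambda_v\Bigr)_+
      +o(\alpha W)+O(\dmax^2).
\end{equation}
\end{theorem}

For example, suppose that the degree distribution converges to $p_k$, with
convergent second moment and positive mean, and that $\dmax=o(n^{1/3})$.  For
$\alpha=a\ln n$ we get
\begin{equation}
\frac{\ln(Z/\Omega)}{n\ln n}\to
\sum_k p_k\binom{k}{2}\Bigl(\frac{a}{3}-\frac{1}{k+1}\Bigr)_+ .
\label{cascade}
\end{equation}
There is a first-order transition at $a=3/(k+1)$ for every $k\ge2$ with
$p_k>0$.  For bounded degrees the first of these is the one predicted in
Ref.~\cite{LC21}.  For regular graphs of any degree $2\le d=o(n)$ there is a
single transition, at $\alpha\simeq3\ln(n/d)/(d+1)$.

The rest of this section proves the three theorems.  In each case we bound
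from above the number of graphs whose triangles are arranged in a given way,
and compare it with the size of an explicit family made of cliques.

\subsection{Counting graphs}
Give each vertex $d_v$ stubs and pair the stubs uniformly at
random~\cite{Bollobas80}.  Each simple graph with degrees $d$ appears with
probability $1/\Omega(d)$.  If we fix in advance a subgraph with
degrees~$p_v$, then
\begin{equation}
\frac{\Omega(d-p)}{\Omega(d)}\ge
\prod_v(2m)^{-p_v/2}\frac{d_v!}{(d_v-p_v)!}.
\label{plant}
\end{equation}
We will often use the bound $a!/(a-b)!\ge(a/\e)^b$.

Our upper bounds come from the following lemma.  The idea of exposing the
vertices in random order, and the resulting weight $c/(c+2)$, are due to van
der Hoorn~\etal~\cite{HLM19}.  We limit the number of earlier neighbors that
each vertex may use, which makes the bound sharp at large degrees as well.

\begin{lemma}
\label{price}
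Let $U_1,U_2,\ldots$ be disjoint vertex sets of total degree~$M$, with the
degrees in $U_j$ at most~$D_j$.  Let $\ell$ be a positive integer such that
every $\vartheta_j=\ln[2m/(\ell D_j^2)]$ is nonnegative.  For an edge $e$
inside $U_j$, let $c_e^\circ$ count the triangles inside $U_j$ that
contain~$e$.  Then, summing over graphs with degrees~$d$,
\begin{equation}
\sum_G\exp\biggl[\sum_j\vartheta_j\sum_{e\subset U_j}
\Bigl(\frac{c_e^\circ}{c_e^\circ+2}-2\e^{-\ell c_e^\circ/D_j}\Bigr)_+\biggr]
\le(4\e)^M\Omega(d).
\end{equation}
\end{lemma}

\begin{proof}
Fix an order on the vertices of the sets $U_j$.  Visit them in this order,
pairing their unpaired stubs one step at a time.  When we reach $u\in U_j$,
all edges at earlier vertices are known.  The \defn{witnesses} of $u$ are its
first $\ell$ earlier neighbors in~$U_j$, or all of them if there are fewer.
A step at $u$ is \defn{closing} if it joins $u$ to a vertex of $U_j$ adjacent
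to a witness.  At most $\ell D_j^2$ stubs would make the step closing.

Assign the factor $\e^{\vartheta_j}$ to a closing step in $U_j$, and 1 to any
other step.  The conditional mean of the $i$th factor is at most
$1+2m/(2m-2i+1)\le4m/(m-i+1)$.  There are at most $\min(M,m)$ steps, so the
product of the factors has mean at most $(4\e)^M$.

Now fix a simple graph and make the order uniformly random.  Let $uv$ be an
edge in $U_j$ with $c=c^\circ_{uv}\ge1$, and let $y$ be the first common
neighbor of $u$ and $v$ in~$U_j$.  With probability $c/(c+2)$ it precedes
both $u$ and~$v$.  The probability that $y$ is not among the first $\ell$
neighbors of $u$ in $U_j$ is at most $(1-c/D_j)^\ell$, and likewise for~$v$.
So $uv$ is created by a closing step with probability at least
$c/(c+2)-2\e^{-\ell c/D_j}$.  Jensen's inequality for the average over orders
completes the proof.
\end{proof}

For lower bounds we use a result of Lu and Sz\'ekely~\cite[Theorem~3]{LS09}.
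Consider events of the form ``the random pairing contains a given partial
pairing,'' and join two events if the union of their partial pairings is not
a partial pairing.  Their result is that this gives a negative dependency
graph, so the lopsided Lov\'asz local lemma applies.

\begin{lemma}
\label{avoid}
Suppose that certain partial pairings of at most three pairs are forbidden.
If for every stub the probabilities of those that involve it sum to at most
$\beta\le1/24$, then a random pairing of $2m$ stubs avoids them all with
probability at least $\e^{-4\beta m}$.
\end{lemma}

\begin{proof}
Give an event of probability $p$ the weight $2p$.  The weights of its
neighbors sum to at most $12\beta\le\half$, so the local lemma applies and
gives the bound $\prod(1-2p)\ge\exp(-4\sum p)$.  Finally,
$\sum p\le\beta m$.
\end{proof}

If the degrees are at most $\Delta$, then forbidding loops, double edges, and
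up to $x$ specified partners for each vertex gives
$\beta=O(\Delta(\Delta+x)/m)$.  Forbidding triangles adds $O(\Delta^3/m)$.

\subsection{Networks of finite mean degree}
To prove Theorem~\ref{local} we would like to detach the vertices of bounded
degree and rebuild their triangles as cliques.  A vertex in a clique accounts
for $w_v/3$ triangles, but detaching a vertex from neighbors of higher degree
can destroy as many as~$w_v$.  When the degrees have infinite variance, this
loss need not become small as the cutoff is raised.  The next lemma shows
that a suitable cut nevertheless exists in every graph.  Let $T(S)$ be the
number of triangles that meet a vertex set~$S$.

\begin{lemma}
\label{cut}
Given $\mu$, $K_0\ge1$, and $\delta>0$, there is a $K$ such that every graph
satisfying~\eref{ui} has a set $S$ with
$\{v:d_v\le K_0\}\subseteq S\subseteq\{v:d_v\le K\}$ and
\begin{equation}
\sum_{v\in S}w_v-3T(S)\ge\sum_{v:\,d_v\le K_0}(w_v-t_v)-\delta n .
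\end{equation}
\end{lemma}

\begin{proof}
We cut according to the balanced loads of Hajek~\cite{Hajek90}.  Divide each
edge $uv$ into nonnegative shares $x_{uv}+x_{vu}=1$, where $x_{uv}$ belongs
to~$u$.  Call $a_u=2\sum_v x_{uv}$ the \defn{level} of~$u$, and choose the
shares to minimize $\sum_u a_u^2$.  Then $a_u\le2d_u$, and $x_{uv}>0$ implies
$a_u\le a_v$.  Let $S_a=\{v:a_v\le a\}$, and let $X(a)$ be the number of
edges leaving~$S_a$.  Every edge that meets $S_a$ belongs wholly to vertices
of~$S_a$, so
\begin{equation}
\sum_{v\in S_a}(a_v-d_v)=X(a).
\label{flux}
\end{equation}

Suppose that $n_a$ vertices have level exactly $a$, and that $T_a$ triangles
have lowest level~$a$.  We claim that
\begin{equation}
3T_a\le\half a(a-1)\,n_a .
\label{level}
\end{equation}
For any triangle, the sum of $x_{uv}(x_{uz}+x_{vz})$ over the six orderings
$(u,v,z)$ of its vertices equals~3.  It suffices to check this for shares 0
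and~1, since the sum is affine in the share of each edge.  A term vanishes
unless $u$ has the lowest level in the triangle.  So fix $u$ of level $a$ and
a neighbor $v$ with $x_{uv}>0$, and sum over common neighbors~$z$.  We have
$\sum_z x_{uz}\le a/2-x_{uv}$.  We also have $\sum_z x_{vz}\le a/2-x_{vu}$.
This is clear if $a_v=a$.  If $a_v>a$, then $x_{vu}=0$, and each contributing
$z$ has $a_z>a$, so that $x_{vz}\le1=x_{uz}$.  The two sums together are at
most $a-1$.  Multiplying by $x_{uv}$ and summing over $u$ and $v$
gives~\eref{level}.

Put $a_0=2K_0$.  Choose $a_1\ge a_0$ with $a_0\mu(a_1/2)\le\delta/3$, and then
$K\ge K_0$ with $a_1\mu(K)\le\delta/3$.  Define
\begin{equation}
E(a)=\sum_{v\in S_a,\ d_v\le K}w_v-3T(S_a).
\end{equation}

We first bound $E(a_0)$.  Let $T'$ and $T''$ count the triangles with exactly
one and exactly two vertices in~$S_{a_0}$.  If $u\in S_{a_0}$ has $y_u$
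neighbors outside $S_{a_0}$, its shares of the edges inside sum to at most
$a_0/2-y_u$.  Thus $2T'\le\sum y_u^2$ and $T''\le\sum y_u(a_0/2-y_u)$, which
gives
\begin{equation}
3T(S_{a_0})=\sum_{v\in S_{a_0}}t_v+2T'+T''
\le\sum_{v\in S_{a_0}}t_v+\half a_0X(a_0).
\end{equation}
Each $v\in S_{a_0}$ has $t_v\le a_0d_v$.  Indeed, among the edges joining its
neighbors, at most $d_va_0/2$ meet $S_{a_0}$, and at most
$y_v^2\le d_va_0/2$ do not.  We use this bound for the vertices with $d_v>K$
and obtain
\begin{equation}
E(a_0)+\half a_0X(a_0)\ge\sum_{v:\,d_v\le K_0}(w_v-t_v)-\delta n/3 .
\label{start}
\end{equation}

Next let $a$ minimize $X$ on $[a_0,a_1]$, so that
$X(a)\le X(a_1)\le\mu(a_1/2)n$.  For a vertex of level $b$, the quantity
$\half b(b-1)+(b-\half)(d_v-b)$ is at most $w_v$, by convexity, and is also
at most $bd_v$.  We use the first bound when $d_v\le K$ and the second
otherwise.  Summing over the levels $b\in(a_0,a]$, and using \eref{flux}
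and~\eref{level}, we find
\begin{align}
E(a)-E(a_0)+\delta n/3
&\ge\sum_b(b-\half)\bigl[X(b^-)-X(b)\bigr]\nonumber\\
&=(a_0-\half)X(a_0)-(a-\half)X(a)+\int_{a_0}^aX(b)\,db\nonumber\\
&\ge(a_0-\half)\bigl[X(a_0)-X(a)\bigr]
 \ge\half a_0X(a_0)-\delta n/3 .
\end{align}
Together with~\eref{start}, this proves the lemma for
$S=\{v\in S_a:d_v\le K\}$, since $T(S)\le T(S_a)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{local}]
Write $\nu_v=1/(d_v+1)$ and
\begin{equation}
\Phi(G)=\sum_e\frac{c_e}{c_e+2}
=\sum_v\nu_vt_v
+\half\sum_v\nu_v\sum_{e\ni v}\frac{c_e(d_v-1-c_e)}{c_e+2}.
\label{phi}
\end{equation}
Choose $K_1\ge2$ with $\mu(K_1)\le\epsilon/4$, and put
$\kappa=\epsilon/[12(K_1+2)^2]$.  Call $G\in\cG(d,t)$ \defn{bad} if it
violates (a) or~(b).  We will show that for large $n$ every bad $G$ satisfies
\begin{equation}
|\cG(d,t)|\ge\Omega(d)\,n^{-\Phi(G)+\kappa n/2}.
\label{goal}
\end{equation}

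\emph{Consequences of being bad.}  Call a vertex $u$ \defn{ragged} if some
edge $e\ni u$ has $0<c_e<d_u-1$.  If $v$ lies in a triangle and is not
ragged, then $\Gamma(v)$ is a clique.  If none of its neighbors is ragged
either, this clique is a component.  At most $\epsilon n/2$ vertices $v$ have
a vertex of degree above $K_1$ in~$\Gamma(v)$.  So if (a) fails, there are at
least $\epsilon n/[2(K_1+1)]$ ragged vertices of degree at most~$K_1$, and
the last term of~\eref{phi} is at least $\kappa n$.  If (b) fails, then it
fails in particular for $k=1$.  In either case at least $\kappa n$ vertices
have $2\le d_v\le K_1$ and $t_v<w_v$.  We may therefore assume that $m$ is of
order~$n$.

\emph{A family of graphs with the same $d$ and~$t$.}  Fix $\delta>0$ with
$K_1^2\delta$ much smaller than~$\kappa$, and $K_0\ge K_1$ with
$\mu(K_0)\le\delta$.  Take $K$ and $S$ from Lemma~\ref{cut}, and put
$E_0=\sum_{d_v\le K_0}(w_v-t_v)\ge\kappa n$.  Reserve a set $J$ of
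$\lceil3\delta n\rceil$ vertices with degrees between 2 and~$K_1$.  Let $V$
consist of the vertices of $S\setminus J$ of degree at least~2.  Then
\begin{equation}
\sum_{v\in V}w_v\ge3T(S)+E_0-O(K_1^2\delta n)\ge3T(S)+\kappa n/2 .
\label{room}
\end{equation}

Keep the edges of $G$ that do not meet~$S$.  They contain $t-T(S)$ triangles.
Join each of the at most $\delta n$ remaining stubs outside $S$ to a
different vertex of~$J$, which creates no triangle.

For $j=K,K-1,\ldots,2$ in turn, form as many complete components as possible
from groups of $j+1$ vertices of $V$ of degree~$j$.  Stop just before the
number of triangles in them would exceed $T(S)$.  By~\eref{room} this
happens at some degree~$k$.  Let $A$ be the set of vertices used.  Fewer than
$K^3$ triangles are still missing, and we place them disjointly on unused
vertices of~$J$.

At least $\delta n$ stubs remain, all on vertices of degree at most~$K$.  We
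pair them so that the graph is simple and gains no triangle.  Each vertex has
at most $\dmax+2=o(n)$ forbidden partners, namely those adjacent to it or
sharing a neighbor with it.  The triangles with two or three new edges add
$O(1/n)$ to~$\beta$.  Hence Lemma~\ref{avoid} applies with $\beta=o(1)$.
Every graph obtained in this way lies in $\cG(d,t)$.

If $A$ has $n_j$ vertices of degree $j$, the number of ways to divide them
into cliques is
\begin{equation}
\frac{n_j!}{[(j+1)!]^{n_j/(j+1)}\,[n_j/(j+1)]!}
\ge\exp\Bigl[\frac{j}{j+1}\,n_j\ln n_j-O(jn_j)\Bigr].
\label{partitions}
\end{equation}
Now $n_j\ln(n/n_j)\le n$ and $j/2-j/(j+1)=\binom{j}{2}/(j+1)$.  So
\eref{plant} and~\eref{partitions} give, for large~$n$,
\begin{equation}
\ln\frac{|\cG(d,t)|}{\Omega(d)}
\ge-\Bigl[\sum_{v\in A}\nu_vw_v+2\delta n\Bigr]\ln n .
\label{family}
\end{equation}

\emph{Comparison with~$G$.}  Let $Y=V\setminus A$ and $\nu=1/(k+1)$.  The set
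$Y$ contains all vertices of $V$ of degree below~$k$, and only $O(K^2)$ of
degree above~$k$.  By~\eref{room}, $\sum_Yw_v\ge E_0-O(K_1^2\delta n)$.
Therefore
\begin{equation}
\sum_{v\in Y}\nu_vw_v\ge\nu E_0
+\sum_{d_v\le K_0}(\nu_v-\nu)_+w_v-O(K_1^2\delta n).
\end{equation}
Subtracting this from
$\sum_V\nu_vw_v\le\sum_{d_v\le K_0}\nu_vw_v+\delta n$, we get
\begin{equation}
\sum_{v\in A}\nu_vw_v\le\sum_v\nu_vt_v
-\sum_{d_v\le K_0}\bigl[(\nu_v-\nu)_+t_v+(\nu-\nu_v)_+(w_v-t_v)\bigr]
+O(K_1^2\delta n).
\end{equation}
If (b) fails, at least $\epsilon n/2$ vertices of degree at most $K_1$ each
contribute at least $(K_1+2)^{-2}$ to the subtracted sum.  If (a) fails, then
$\sum_v\nu_vt_v\le\Phi(G)-\kappa n$.  In both cases the right side is at most
$\Phi(G)-\kappa n+O(K_1^2\delta n)$, and \eref{goal} follows
from~\eref{family}.

\emph{Counting the bad graphs.}  Apply Lemma~\ref{price} to the single set
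$U=\{v:d_v\le D\}$, with $D=\lceil\ln n\rceil$ and $\ell=D^2$.  By~\eref{ui},
only $o(n)$ vertices lie outside $U$ or have a neighbor outside~$U$, and
these vertices meet only $o(n)$ edges.  Every other edge has
$c_e^\circ=c_e$.  Hence $\sum_Gn^{\Phi(G)}\le\Omega(d)\,n^{o(n)}$.
By~\eref{goal}, each bad graph contributes at least
$\Omega(d)\,n^{\kappa n/2}/|\cG(d,t)|$ to this sum.  So the fraction of bad
graphs is at most $n^{-\kappa n/2+o(n)}$.  All error terms depend only on
$\mu$ and~$\epsilon$.
\end{proof}

\subsection{Networks with arbitrary degrees}
For Theorem~\ref{global} the degrees may be spread over many scales, so the
errors must be measured against $W$ instead of~$n$.  Below, $\gamma=1/M$ for
a large integer~$M$.  Implied constants are absolute unless they carry a
subscript.

\begin{lemma}
\label{upper}
For every $\gamma$ there is a $\Lambda$ with the following property.  Suppose
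that $\dmax\le\Delta$ and $2m\ge\Lambda\Delta^2$.  Then to each graph with
degrees $d$ one can assign integers $0\le\hat c_e\le c_e$, with
$\sum_e(c_e-\hat c_e)\le8\gamma W$, such that
\begin{equation}
\sum_G\e^{(1-3\gamma)\Psi(G)}\le2^\Delta\Omega(d),\qquad
\Psi(G)=\half\sum_vL_v\sum_{e\ni v}\frac{\hat c_e}{\hat c_e+2}.
\end{equation}
\end{lemma}

\begin{proof}
Divide the positive degrees among the intervals
$(\gamma^{i+1}\Delta,\gamma^i\Delta]$.  For some residue class of $i$
modulo~$M$, the corresponding vertices contribute at most $\gamma W$ to~$W$.
Set these vertices aside.  The runs of remaining intervals define at most
$\Delta$ nonempty \defn{bands}~$U_j$.  If $D_j$ is the largest degree
in~$U_j$, the smallest is at least $\gamma^MD_j$.  Degrees in different bands
differ by a factor of at least~$1/\gamma$.

A triangle that is not inside a band has an edge that meets a vertex set
aside or joins two bands.  The sum of $\min(d_u,d_v)$ over such edges is at
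most $2\gamma W$.  So these triangles contribute at most $6\gamma W$
to~$\sum c_e$.

Put $\delta=\gamma^{2M+1}$.  Call an edge in $U_j$ \defn{strong} if
$c_e^\circ\ge\delta D_j$, and call the band \defn{active} if it has at least
$\delta D_j|U_j|$ strong edges.  Let $\hat c_e=c_e^\circ$ on the strong edges
of active bands, and $\hat c_e=0$ elsewhere.  The further loss in $U_j$ is at
most $2\delta D_j^2|U_j|\le2\gamma\sum_{U_j}d_v^2$, as required.

Choose $\ell$ with $2\e^{-\ell\delta}\le\gamma/3$.  For $\Lambda$ large we
have $\vartheta_j\ge(1-\gamma)L_v$ for all $v\in U_j$.  Applied to the active
bands, Lemma~\ref{price} then has an exponent of at least $(1-2\gamma)\Psi$.
Moreover, an active band contributes at least
$\frac13\delta D_j|U_j|\ln\Lambda$ to~$\Psi$.  For $\Lambda$ large, the power
of $4\e$ in that lemma is therefore at most $\e^{\gamma\Psi}$.  So the graphs
with any given collection of active bands contribute at most $\Omega(d)$ to
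the sum, and there are at most $2^\Delta$ collections.
\end{proof}

For the matching lower bound, call a vertex a \defn{hub} if its degree
exceeds an integer~$\Delta$.  Fix the graph $G_0$ formed by the edges that
meet hubs.  Suppose that each non-hub $v$ has $h_v$ hub neighbors, where
\begin{equation}
\Delta^3\le\eta W,\qquad\sum_{v\ \mathrm{not\ a\ hub}}h_vd_v\le2\gamma W .
\label{hubs}
\end{equation}
The rest of $G$ is a graph $F$ on the non-hubs, with degrees $r_v=d_v-h_v$.
If $u$ and $v$ have $h(u,v)$ common hub neighbors, the condition that $G$ has
$t$ triangles reads
\begin{equation}
t(F)+\sum_{uv\in F}h(u,v)=s,\qquad s=t-t(G_0).
\label{exact}
\end{equation}
By~\eref{hubs}, the sum here is always at most $2\gamma W$.  In the rest of
this subsection $m$, $w_v$, $L_v$, and $\lambda_v$ are calculated from the
sequence~$r$, while $W$ keeps its original value.

\begin{lemma}
\label{lower}
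Suppose that \eref{hubs} holds with $\eta$ small enough in terms of~$\gamma$,
and that the integer $s$ satisfies
$3\gamma W\le s\le\frac13\sum_vw_v-\gamma W$.  Then there is a
$\lambda\ge1/(2\Delta)$, with $\sum_{\lambda_v<\lambda}w_v\le3s+\gamma W$,
such that the number of graphs $F$ with degrees $r$ satisfying~\eref{exact}
is at least
\begin{equation}
\Omega(r)\,\e^{-\Psi_0-O(\gamma\lambda W)},\qquad
\Psi_0=3\lambda s-\sum_v(\lambda-\lambda_v)_+w_v .
\end{equation}
\end{lemma}

\begin{proof}
We build cliques on the vertices of highest degree, and then correct the
number of triangles, first coarsely and then exactly.  Note that
$2m\ge\sum r_v^2/\Delta\ge(\gamma/\eta)\Delta^2$.  Thus every $L_v$ is at
least $\ln(\gamma/\eta)$, and $\lambda_v$ decreases as $r_v$ increases.

\emph{Cliques.}  List the vertices by decreasing $r_v$, and let $B$ be the
first $25\Delta$ of them.  Cut the list after $B$ into groups.  Group $j$
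consists of the next $2(k_j+1)$ vertices, where $k_j$ is the largest integer
for which these all have degree at least~$k_j$.  Its vertices get the label
$k_v=k_j$.  Stop as soon as $\sum_j2\binom{k_j+1}{3}\ge s$, and let $A$ be
the union of the groups.

By maximality, the second vertex after group $j$ has degree at most~$k_j$.
So the $k_j$ do not increase, and the degrees in group $j$ are at most
$k_{j-2}$, where $k_{-1}=k_0=\Delta$.  The resulting sum telescopes, giving
\begin{equation}
\sum_{v\in A}(r_v-k_v)\le8\Delta^2,\qquad
\sum_{v\in A\cup B}w_v=3s+O(\Delta^3).
\label{excess}
\end{equation}
The same estimate shows that at every stage the vertices not yet used have
$\sum w_v\ge2\gamma W$.  At least $\gamma\Delta/\eta$ of them then have degree
2 or more.  So the procedure does not run out of vertices, all $k_j\ge2$, and
all degrees in $B$ are at least~2.  We take
$\lambda=\max_{v\in A}\lambda_v$.  Every vertex with $\lambda_v<\lambda$ lies
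in $A\cup B$, so $\lambda$ has the two stated properties.

For each $k$, divide the vertices labeled $k$ into cliques of size $k+1$ in
any way.  Pair these cliques into \defn{blocks} by a fixed rule.  In a block
with halves $\{y_i\}$ and $\{y_i'\}$, a \defn{twist} replaces the edges
$y_iy_j$ and $y_i'y_j'$ by $y_iy_j'$ and $y_i'y_j$.  (The graphs obtained are
the 2-lifts of a clique~\cite{BL06}.)  Twists preserve the degrees, and a
fully twisted block is connected and bipartite.

\emph{Switches.}  Take consecutive triples $(u,v,x)$ from the start of~$B$
until the sum of the numbers $r_x-1$ reaches~$2\Delta$.  There are at most
$2\Delta$ triples.  Their total degree is at most $15\Delta$, since each
triple after the first has total degree at most $6(r_x-1)$, with $x$ taken
from the preceding triple.

For each triple choose $r_x-1$ pairs $(a,b)$ of unused vertices of $B$ such
that
\begin{equation}
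h(v,a)-h(x,a)=h(v,b)-h(x,b).
\label{balance}
\end{equation}
Insert the edge $uv$, and for each pair the edges $ua$, $xa$, and~$vb$.  Join
every remaining stub of $u$, $v$, and $x$ to a different unused vertex
of~$B$.  Altogether at most $21\Delta$ vertices are used, so $4\Delta$ always
remain.  The difference in~\eref{balance} takes at most $2\Delta+1$ values,
so the pairs can always be found.  To \defn{turn on} the pair $(a,b)$ is to
replace $xa$ and $vb$ by $va$ and~$xb$.

\emph{The remaining edges.}  Let $r'$ be the degrees still unfilled, with sum
$2m'\ge(\gamma/\eta)\Delta^2$.  Complete the graph by a simple graph $R$ with
degrees $r'$ and no edge inside a block or inside~$B$.  By Lemma~\ref{avoid}
there are at least $\Omega(r')\e^{-O(\Delta^2)}$ choices.

At least half of these have $t(R)\le\Delta^3$, by a standard
switching~\cite{McKay81}.  If $R$ contains a triangle $abc$, there are at
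least $2m'-O(\Delta^2)\ge m'$ oriented edges $xy$, disjoint from it, for
which $ac$ and $xy$ can be replaced by $ax$ and~$cy$.  Each resulting graph
arises in at most $\Delta^2$ ways.  So a path $abc$, given that it is
present, is closed with probability at most $\Delta^2/m'$.  There are at most
$m'\Delta$ paths of length two, so the mean of $t(R)$ is at most
$\Delta^3/3$.

\emph{Reaching the exact count.}  Fix such an~$R$.  With no twists, the left
side of~\eref{exact} is at least~$s$.  When every block is fully twisted and
all pairs are off, each triangle of $F$ lies in $R$ or contains an edge of
$R$ that meets~$A$.  By~\eref{excess}, the left side is then at most
$2\gamma W+9\Delta^3<s$.  A twist lowers it by at most $2\Delta$.  So we twist
one block after another, one pair of edges at a time, and stop when the left
side first lies between $s-2\Delta$ and~$s$.

The vertices of the triples have no edges in~$R$.  Turning on a pair
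therefore creates just the triangle $uva$ in~$F$ and destroys none.
By~\eref{balance} it leaves $\sum h(u,v)$ unchanged.  At least $2\Delta$ pairs
are available, so we can satisfy~\eref{exact} exactly.

\emph{The size of the family.}  Suppose we know~$F$, which of its edges
belong to blocks, and in which half of its block each vertex lies.  Among the
components formed by the block edges, the untwisted cliques are those that
lie in one half, and those of size $2(k+1)$ are whole blocks.  Anything left
over is the one partly twisted block.  We can therefore recover both the
division into cliques and~$R$.  So each $F$ arises at most $4^{\sum_Ar_v}$
times.  If $n_k$ vertices have label~$k$, then \eref{plant}
and~\eref{partitions} show that the logarithm of the number of graphs,
divided by $\Omega(r)$, is at least
\begin{equation}
-\sum_{v\in A}\Bigl[\frac{k_v}{2}L_v-\frac{k_v}{k_v+1}\ln n_{k_v}\Bigr]
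-O\Bigl(\sum_{v\in A}r_v+\Delta^2+\Delta\ln2m\Bigr).
\label{count}
\end{equation}

For $v\in A$ we have $L_v\le2\lambda r_v$.  It follows that
$\sum_Ar_v\le2\lambda W/\ln(\gamma/\eta)$ and
$\ln2m\le2\lambda\Delta+2\Delta$.  Also $\Delta^2\le2\eta\lambda W$.  So the
error term in~\eref{count} is $O(\gamma\lambda W)$ for small~$\eta$.

We can replace $\ln n_{k_v}$ by $L_v$ at the same cost.  The vertices of $A$
with $r_v>1/\gamma$ have $\sum L_v\le2\gamma\lambda W$.  So do those with
$r_v\le1/\gamma$ and $n_{k_v}\le\gamma^3W$, since there are at most
$\gamma^2W$ of them.  All the others have $n_{k_v}\ge2m\gamma^3$, so the
replacement costs $O_\gamma(1)$ per vertex, which is absorbed in the same way
as $\sum_Ar_v$.  After the replacement, the bracket in~\eref{count} is
$L_v\binom{k_v}{2}/(k_v+1)\le\lambda_vw_v$.  Finally, \eref{excess} gives
$\sum_A\lambda_vw_v\le\Psi_0+O(\lambda\Delta^3)$.
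\end{proof}

We measure the departure from a union of islands by
\begin{equation}
b_v=\sum_{u\ \mathrm{adjacent\ to}\ v}
\min\bigl(c_{uv},\,|\Gamma(u)\sd\Gamma(v)|\bigr).
\end{equation}
This is small when the neighborhood of $v$ is nearly disjoint from, or nearly
equal to, that of each of its neighbors.  The next lemma plays the role of
the pseudo-clique argument in Ref.~\cite{HLM19}.

\begin{lemma}
\label{islands}
For $0<\rho\le1/24$, every graph has disjoint $12\rho$-islands such that
$t_v\le b_v/\rho^2$ for every vertex $v$ outside them.
\end{lemma}

\begin{proof}
Let $g=|\Gamma(v)|$ and
$Q_v=\{u\in\Gamma(v):|\Gamma(u)\sd\Gamma(v)|\le\rho g\}$.  Call $v$
\defn{good} if $|Q_v|\ge(1-\rho)g$.

Suppose that $v$ is not good, and put $X=\Gamma(v)\setminus Q_v$ and
$Y=Q_v\setminus\{v\}$.  For $x\in X$, the corresponding term of $b_v$ is at
least $\rho c_{xv}$.  For $u\in Y$ it equals $|\Gamma(u)\sd\Gamma(v)|$,
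because if this is nonzero then $\rho g\ge1$ and
$c_{uv}\ge g-2-\rho g\ge\rho g$.  A pair $(x,u)\in X\times Y$ is counted by
$c_{xv}$ if it is an edge, and by $|\Gamma(u)\sd\Gamma(v)|$ if it is not.
Thus $\rho g|Y|\le|X||Y|\le b_v/\rho$, and
$2t_v\le b_v/\rho+g|Y|\le2b_v/\rho^2$.

It remains to cover the good vertices.  Choose a maximal family of good
vertices $v$ whose sets $Q_v$ are disjoint.  For each good $x$ outside these
sets, $Q_x$ meets one of them, and we add $x$ to that one.  Let $Q$ be the
enlarged version of~$Q_v$.  By the triangle inequality, each $x\in Q$ has
$|\Gamma(x)|\le2g$ and $|\Gamma(x)\sd\Gamma(v)|\le3\rho g$.  So $\Gamma(x)$
contains at least a fraction $1-4\rho$ of~$Q_v$.  Each $u\in Q_v$ has
$|\Gamma(u)|\le(1+\rho)g$, so double counting gives
$|Q|\le(1+\rho)g/(1-4\rho)\le(1+6\rho)g$.  Hence
$|Q\sd\Gamma(v)|\le8\rho g$, and
$|\Gamma(x)\sd Q|\le11\rho g\le12\rho|Q|$ for every $x\in Q$.
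\end{proof}

\begin{proof}[Proof of Theorem~\ref{global}]
Put $\rho=\epsilon/100$.  Choose $\gamma=1/M$ much smaller than
$\epsilon\rho^2$, and then $\eta$ small in terms of~$\gamma$.  Let
$\Delta_i=M^i\lfloor M^{-M}(\eta W)^{1/3}\rfloor$.  If $\Delta_0=0$, then $W$
is bounded in terms of~$\epsilon$, and we put all vertices of positive degree
in the core.

Otherwise, for some $1\le i\le M$, the degrees in $(\Delta_{i-1},\Delta_i]$
contribute at most $\gamma W$ to~$W$.  Take $\Delta=\Delta_i$, and let the
core consist of the hubs.  There are at most
$W/\Delta^2=O_\epsilon(W^{1/3})$ of them.  Condition~\eref{hubs} holds for
every graph with degrees~$d$.  Indeed, the vertices with $d_v>\gamma\Delta$
contribute at most $\gamma W$ to the sum.  For the others, each edge to a hub
$u$ contributes $d_v\le\gamma d_u$, for a total of at most $\gamma W$.

Condition on $G_0$, so that $F$ is uniform subject to~\eref{exact}.  In
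particular $s-2\gamma W\le t(F)\le s$.  We claim that with probability at
least $1-\exp(-W^{2/3})$,
\begin{equation}
\sum_vb_v(F)=O(\gamma W).
\label{defect}
\end{equation}
The left side is at most $6t(F)$, and also at most $4[\sum w_v-3t(F)]$.  So
\eref{defect} always holds when $s$ is outside the range of
Lemma~\ref{lower}.

For $s$ inside that range, take $\lambda$ from that lemma and apply
Lemma~\ref{upper} to the sequence~$r$.  For $0\le c\le r_v-1$ we have
\begin{equation}
L_v\frac{c}{c+2}
=\lambda_v\Bigl[c+\frac{c\,(r_v-1-c)}{c+2}\Bigr]
\ge\lambda\Bigl[c+\frac{c\,(r_v-1-c)}{c+2}\Bigr]
-(\lambda-\lambda_v)_+(r_v-1),
\end{equation}
because the bracket is at most $r_v-1$.  We sum this over both ends of all
edges, with $c=\hat c_e$.  If $\hat c_{uv}\ge1$, then $c/(c+2)\ge\frac13$ and
$r_u+r_v-2-2c\ge|\Gamma(u)\sd\Gamma(v)|$.  The edges with $\hat c_e=0$
contribute only $O(\gamma W)$ to $\sum b_v$.  Since
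$\sum\hat c_e\ge3s-O(\gamma W)$, we obtain
\begin{equation}
\Psi(F)\ge\Psi_0+\frac{\lambda}{12}\sum_vb_v(F)-O(\gamma\lambda W).
\end{equation}
Now $\Psi_0\le\lambda W$ and $\Delta\le\gamma\lambda W$.  Comparing
Lemmas~\ref{upper} and~\ref{lower}, we see that \eref{defect}, with a large
enough absolute constant, fails with probability at most
$\e^{-\gamma\lambda W}$.  This proves the claim, since
$\gamma\lambda W\ge\gamma W/(2\Delta)\ge W^{2/3}$ for small~$\eta$.

Restoring $G_0$ raises the term of an edge $uv\in F$ by at most $h_u+h_v$,
and each edge from $v$ to a hub adds at most $d_v$ to~$b_v$.  So by
\eref{hubs} and~\eref{defect}, the sum of $b_v(G)$ over the non-hubs is
$O(\gamma W)$.

Apply Lemma~\ref{islands} to~$G$.  A vertex $v$ in an island $Q$ lies in at
most $12\rho|Q|d_v\le48\rho d_v^2$ triangles that leave~$Q$.  Any other
triangle that is inside neither the core nor an island contains a non-hub
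outside the islands.  The number of triangles in question is therefore at
most $48\rho W+O(\gamma W/\rho^2)\le\epsilon W$.
\end{proof}

\subsection{The free energy}
\begin{proof}[Proof of Theorem~\ref{free}]
Fix $\gamma$ and take $\Delta=\dmax$, so that there are no hubs.  Since
$2m\ge W/\Delta\gg\Delta^2$, the lemmas above apply for large~$n$.

Put $\hat t_v=\half\sum_{e\ni v}\hat c_e\le w_v$.  Then
$3t\le\sum\hat t_v+8\gamma W$ and $\Psi\ge\sum\lambda_v\hat t_v$.  Hence
\begin{equation}
\alpha t-(1-3\gamma)\Psi
\le\sum_vw_v(\alpha/3-\lambda_v)_++O(\gamma\alpha W),
\end{equation}
and Lemma~\ref{upper} gives the upper bound.

For the lower bound, let $W_\alpha=\sum_{\lambda_v<\alpha/3}w_v$.  If
$W_\alpha\le15\gamma W$, it is enough that
$Z\ge\Omega(d)\e^{-O(\Delta^2)}$, by Lemma~\ref{avoid}.  Otherwise apply
Lemma~\ref{lower} with $s=\lfloor W_\alpha/3-\gamma W\rfloor$.  The resulting
$\lambda$ is less than $\alpha/3$, since
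$\sum_{\lambda_v<\lambda}w_v<W_\alpha$.  Therefore
\begin{align}
\ln(Z/\Omega)
&\ge(\alpha/3-\lambda)W_\alpha+\sum_v(\lambda-\lambda_v)_+w_v
 -O(\gamma\alpha W)\nonumber\\
&\ge\sum_vw_v(\alpha/3-\lambda_v)_+-O(\gamma\alpha W).
\end{align}
Letting $\gamma\to0$ completes the proof.
\end{proof}

\section{Discussion}
Park and Newman traced the failure of Strauss's model to a first-order
transition that skips the realistic densities of triangles.  One might hope
to repair the model by forcing it to visit those densities.  Our results show
what it finds there.  For uniformly integrable degrees, an intermediate
average of the local clustering coefficients is a mixture of the values 0
and~1.  The vertices with value~1 are cut off from the rest of the network,
and the average local clustering of any giant component tends to zero.
Part~(b) of Theorem~\ref{local} adds a further cost.  If a positive fraction
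of the vertices lie in triangles, the threshold $k$ is bounded, so the giant
component also loses the tail of its limiting degree distribution.

Every count of subgraphs on at most three vertices, and every count of stars,
is a function of the degrees and~$t$.  In the uniformly integrable regime, no
combination of such counts can therefore give a clustered giant component.  A
Hamiltonian built from subgraph counts needs some other subgraph, on at least
four vertices.  Four are enough to escape Theorem~\ref{local}.  A 3-regular
graph with no complete subgraph on four vertices can have a number of
triangles proportional to~$n$, yet it has no complete component.  The
shared-partner statistics of Ref.~\cite{SPRH06} and the number of vertices in
triangles~\cite{CHH21,CHH24} also lie outside the class~\eref{hamil}.

Neither the hypothesis of Theorem~\ref{local} nor the core in
Theorem~\ref{global} can simply be dropped.  The degree sequence
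$(n-1,n-1,2,\ldots,2)$ has mean below~4, but its only realization is
connected and has every vertex in a triangle.  A dense Bernoulli graph on a
subset of the vertices keeps its triangles in a core that is not an island.
Theorem~\ref{global} says nothing about the interior of the core, and it is
informative only when $t$ is of order~$W$.  Finally, all our results concern
equilibrium.  A simulation may remain for a long time in a metastable state
with a different structure~\cite{BJK04,FFPG10}.

\section{Conclusions}
We have determined where the triangles lie in a typical graph with given
degrees and a given number of triangles, and hence in any ensemble that
depends on these quantities alone.  For uniformly integrable degrees, all but
$o(n)$ of the vertices in triangles belong to complete components, which fill
from the highest degrees downward.  For arbitrary degrees, any nonvanishing
global clustering comes from a core or from nearly isolated near-cliques.
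Condensation thus persists throughout the class of degree--triangle models,
including the homogeneous Markov graphs, and a model that avoids it must use
information about how the triangles are arranged.

\end{document}
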